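# One Stored Plan per Complete Goal: Plan Reuse without Dead Ends when Inapplicable Actions Are Skipped

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based planner solves a new task by inserting a few steps into a stored plan. Complexity analyses of this process usually assume that a suitable plan has been stored. We ask how many plans must be stored to make this assumption true. We use the model of de Haan, Roubíčková and Szeider: SAS+ planning in which an action is skipped if its precondition fails.

Consider a set of $N$ states that is closed under the actions. We show that if a complete goal is reachable from each of these states, then a single action sequence of length less than $N^2$ reaches it from all of them, without any inserted steps. The proof establishes Černý's conjectured bound for all synchronizing automata with at least ten states that arise from planning domains in this way. Deciding whether one sequence works from every state is PSPACE-complete for complete goals, but EXPSPACE-complete for partial goals.

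We also determine the cost of serving all initial states and all complete goals of a strongly connected state space. With $m<N$ inserted steps, the worst-case number of stored plans is $\Theta(N/(m+1))$. It is the square of this if each plan must be started in the state stored with it.

## 1 Introduction

Case-based planning replaces search by memory. The planner keeps a collection of solved tasks, called a *case base*, and adapts one of the solutions when a new task arrives. De Haan, Roubíčková and Szeider (2013) formalized adaptation as the insertion of a bounded number of *glue steps* and classified its parameterized complexity. In their problem CaseMod, the glue must lead to the initial state stored in the case. In their problem PlanMod, only the stored action sequence is reused, and glue may be inserted anywhere.

In both problems the case is part of the input. This leaves a prior question open: *how large must a case base be so that a usable case always exists?*

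One would expect many cases to be needed even for a fixed goal, since different initial states call for different plans. However, the model skips inapplicable actions, so one stored sequence can behave differently in different states. De Haan et al. use this feature to prove that PlanMod is W[P]-hard. We show that it also has a strong positive consequence, which holds in every domain without dead ends.

**New Contribution.** Our main result is that, for a complete goal and a state space of $N$ states without dead ends, *one case and no glue* suffice. The case has fewer than $N^2$ steps. For each initial state, scanning the case and discarding the inapplicable steps produces an ordinary valid plan.

Concatenating plans for the individual initial states does not achieve this, because the steps meant for one state disturb the others. The statement is also false for general transition systems, and it fails as soon as conditional effects are allowed. Our proof combines two lemmas. The first merges two states at distance $d$ in about $d^2/2$ steps. The second shows that, among any $r$ states of a strongly connected space, two can be brought within distance $N/r$ in fewer than $N$ steps.

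Table 1 gives the resulting sizes of case bases.

| Reuse model | One complete goal | All complete goals |
|---|---|---|
| CaseMod | $\Theta(N/\mu)$ | $\Theta(N^2/\mu^2)$ |
| PlanMod | $1$ | $\Theta(N/\mu)$ |

*Table 1: Worst-case number of cases needed to serve all initial states of a strongly connected state space with at most $N$ states, using $m$ glue steps. Here $\mu=m+1\le N$ (Theorem 2).*

We then show that both hypotheses of the main result are needed. With dead ends, or with a partial goal, exponentially many cases can be necessary. The single case may also have to be exponentially longer than the plans it replaces, so the result does not yield an efficient planner. Finally, deciding whether one case works from all states without glue is PSPACE-complete for complete goals. It is EXPSPACE-complete for partial goals, even without dead ends.

## 2 Preliminaries

**Planning.** We use SAS+ planning (Bäckström and Nebel 1995), with the semantics of Chen and Giménez (2010) that de Haan et al. adopt. A *domain* $(V,A)$ consists of a finite set $V$ of finite-valued variables and a finite set $A$ of actions. A *state* assigns values to all variables, and a *partial state* to some of them. An action has the form $a=(\mathrm{pre}(a)\Rightarrow\mathrm{post}(a))$, where both components are partial states.

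If a state $s$ agrees with $\mathrm{pre}(a)$, then $a$ is *executed*, and $s[a]$ is $s$ overwritten by $\mathrm{post}(a)$. Otherwise $a$ is *skipped*, and $s[a]=s$. A *plan* $p$ is any finite sequence of actions, and $s[p]$ is the result of applying them in order. We write $pq$ for concatenation and $X[p]=\{s[p]:s\in X\}$. A plan is *executable* in $s$ if none of its steps is skipped.

A *goal* $G$ is a partial state. It is *complete* if it is a state. A plan $p$ *solves* $(I,G)$ if $I[p]$ agrees with $G$. A state $I$ is a *dead end* for $G$ if no plan solves $(I,G)$.

**State Spaces.** The distance $d(s,t)$ is the least length of a plan $p$ with $s[p]=t$, or $\infty$ if there is none. It need not be symmetric. A shortest plan is executable and visits no state twice.

A *state space* is a nonempty set $S$ of states with $S[a]\subseteq S$ for all $a\in A$. Examples are the set of all states and the set of states reachable from given initial states. The space is *strongly connected* if all distances within it are finite. An *attractor* of $S$ is an inclusion-minimal state space contained in $S$. Attractors are strongly connected and pairwise disjoint, and every state of $S$ can reach one.

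**Case-Based Planning.** A *case* is a pair $(J,c)$ of a state and a plan. We allow all actions of $A$ as glue. The case *serves* $(I,G)$ with $m$ glue steps

- under **CaseMod** if there are plans $p,q$ with $|p|+|q|\le m$ such that $I[p]=J$ and $pcq$ solves $(I,G)$;
- under **PlanMod** if a solution of $(I,G)$ can be obtained by inserting at most $m$ actions anywhere in $c$.

Under PlanMod the state $J$ plays no role, and we identify the case with $c$. We call $c$ a *universal case* for $S$ and $G$ if it solves $(I,G)$ for every $I\in S$.

**Example 1.** A truck is at one of two locations, $1$ and $2$. A parcel is at one of these locations or in the truck. The action $\mathrm{drive}_i$ moves the truck to $i$ from the other location, and $\mathrm{load}_i$ and $\mathrm{unload}_i$ load and unload the parcel at $i$. Let the goal put both truck and parcel at $2$. Then
$$(\mathrm{drive}_1,\ \mathrm{load}_1,\ \mathrm{drive}_2,\ \mathrm{unload}_2)$$
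is a universal case for all six states, although it is executable in only one of them.

**Synchronizing Automata.** A state space $S$ with the maps $s\mapsto s[a]$ is a deterministic automaton. A *reset word* is a plan $c$ with $|S[c]|=1$, and an automaton is *synchronizing* if it has one. The Černý conjecture, named after Černý (1964), states that every synchronizing automaton with $N$ states has a reset word of length at most $(N-1)^2$.

## 3 Related Work

Nebel and Koehler (1995) and Liberatore (2005) showed that access to stored plans does not lower the worst-case complexity of planning. De Haan et al. (2013) identified restrictions on the glue that make reuse fixed-parameter tractable. These results concern computation time, whereas we count the cases that must be stored and bound their length.

A universal case is a conformant plan in a model where inapplicable actions do nothing. General conformant planning is EXPSPACE-complete (Haslum and Jonsson 1999; Rintanen 2004). Our hardness proof for partial goals borrows Rintanen's idea of letting each possible initial state watch one tape cell.

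The closest existence results concern a robot in a grid maze that stays in place when it hits a wall. Mahadev et al. (2016) and Timperi, LaValle and LaValle (2024, Lemma 9) synchronize two such robots by repeatedly sending one to the position of the other. Our Lemma 1 uses their pursuit strategy. In a maze it succeeds because a repeated translation must eventually meet a wall. In planning it succeeds because effects assign constants.

For general automata the known bounds on reset words are cubic. Shitov (2019) obtained a leading term of about $0.1654N^3$, and a recent preprint (arXiv:2612.32328) reports $0.111N^3$. Černý's bound is known for several classes, surveyed by Volkov (2025). They include automata with a sink (Rystsov 1997), Eulerian automata (Kari 2003), aperiodic automata (Trahtman 2007) and one-cluster automata (Zhu 2026). Planning domains need not belong to any of these four classes. One three-valued variable with four actions $0\to1$, $1\to2$, $2\to0$ and $0\to2$ already lies outside all of them. We use Rystsov's greedy argument in the first phase of Theorem 1. The quadratic bound for the second phase rests on Lemma 2, which to our knowledge is new.

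## 4 The Size of a Case Base

**Reusing one case from every initial state.** It helps to picture a token on each possible current state. Every action is applied to all tokens at once, and tokens that meet stay together. We first show that two tokens can be merged whenever one can reach the other.

**Lemma 1.** *If $d(s,t)=d<\infty$, then there is a plan $p$ of length at most $d(d+1)/2$ with $s[p]=t[p]$.*

*Proof.* We use induction on $d$. For $d=0$, take the empty plan. Otherwise let $w$ be a shortest plan with $s[w]=t$. It is executable in $s$.

Suppose that $w$ is also executable in $t$. A variable written by $w$ ends with the same value in both runs, namely the last value that $w$ assigns to it. This is its value in $s[w]=t$. The other variables do not change. Hence $t[w]=t=s[w]$, and we take $p=w$.

Suppose instead that some step of $w$ is skipped in the run from $t$. The executed steps form a plan of length at most $d-1$ from $t=s[w]$ to $t[w]$. By induction, a plan $p'$ of length at most $d(d-1)/2$ merges $s[w]$ and $t[w]$. We take $p=wp'$. ∎

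Constant effects are essential here. A single action with conditional effects that toggles one bit gives a strongly connected space in which no two states can be merged.

Merging all tokens by Lemma 1 alone gives a cubic bound. To do better, we need a close pair whenever there are many tokens. In a directed state space there may be none, because all routes between tokens may pass through one long bottleneck. The next lemma creates a close pair. We make every token walk a short distance and then compare the states that the tokens visited most recently.

**Lemma 2.** *Let $S$ be a strongly connected state space with $N$ states, and let $s_1,\dots,s_r\in S$ be distinct, where $r\ge2$. There are a plan $p$ of length at most $N+1-r$ and indices $i\ne j$ such that*
$$d(s_j[p],s_i[p])\le\lfloor N/r\rfloor .$$

*Proof.* Let $\delta=\lfloor N/r\rfloor$ and $T=N+1-r$. Since $r\le N<r(\delta+1)$, we can choose integers $\rho_1,\dots,\rho_r$ with
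$$1\le\rho_i\le\delta+1\qquad\text{and}\qquad\sum_i\rho_i=N+1 .$$
Place token $i$ on $s_i$. Suppose, for a contradiction, that after every plan of length at most $T$, all distances between different tokens exceed $\delta$.

We construct a plan $q=q_1\cdots q_r$. After $q_1\cdots q_{i-1}$ has been applied, take a shortest plan from the position of token $i$ to the position of some other token. Its length exceeds $\delta$, so we can let $q_i$ consist of its first $\rho_i-1$ steps. Then $|q|=T$, and token $i$ visits $\rho_i$ distinct states during $q_i$.

Let $x_i(\tau)$ be the position of token $i$ after $\tau$ steps of $q$. As $\tau$ goes from $0$ to $T$, the size of $\{x_i(\tau),\dots,x_i(T)\}$ falls from at least $\rho_i$ to $1$, by at most one at a time. So there is a time $\tau_i$ for which
$$R_i=\{x_i(\tau_i),\dots,x_i(T)\}$$
has exactly $\rho_i$ elements.

These sizes sum to $N+1$, so two of the sets intersect. Thus $x_i(\sigma)=x_j(\tau)$ for some $i\ne j$, $\sigma\ge\tau_i$ and $\tau\ge\tau_j$. By symmetry, assume $\sigma\le\tau$. Between times $\sigma$ and $\tau$, token $i$ walks from $x_i(\sigma)=x_j(\tau)$ to $x_i(\tau)$ without leaving $R_i$. Removing the cycles from this walk gives
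$$d(x_j(\tau),x_i(\tau))\le|R_i|-1\le\delta .$$
The first $\tau$ steps of $q$ contradict our assumption. ∎

**Theorem 1.** *Let $S$ be a state space with $N$ states. There is a plan $c_0$ of length at most*
$$f(N)=\frac{7N^2-6N}{8}$$
*such that $S[c_0]$ consists of exactly one state from each attractor of $S$. Given $S$ explicitly, $c_0$ can be computed in time polynomial in $N$ and the size of the domain.*

*Proof.* We build $c_0$ in two phases. Throughout, $X$ denotes the image of $S$ under the part built so far.

The first phase moves $X$ into the attractors. Let $U$ be the set of states of $S$ outside all attractors, and let $u=|U|$. Suppose that $|X\cap U|=j\ge1$. Take a shortest plan that leads some state of $X\cap U$ out of $U$. Its intermediate states are distinct and lie in $U\setminus X$, so its length is at most $u-j+1$. Appending it decreases $|X\cap U|$, since no action leaves an attractor. The phase therefore takes at most $u(u+1)/2$ steps.

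The second phase treats the attractors one at a time. Let $C$ be an attractor with $n$ states. While $r=|X\cap C|\ge2$, we apply Lemma 2 in $C$, and then apply Lemma 1 to the resulting close pair. This decreases $|X\cap C|$ and does not increase the number of states of $X$ in any other attractor. Each value of $r$ occurs at most once, so the number of steps spent on $C$ is at most
$$\sum_{r=2}^{n}(n+1-r)+\sum_{r=2}^{n}\ \sum_{j=1}^{\lfloor n/r\rfloor}j .$$
The first sum is $n(n-1)/2$. Exchanging the order of summation in the second gives
$$\sum_{j=1}^{\lfloor n/2\rfloor}j\bigl(\lfloor n/j\rfloor-1\bigr)\ \le\ \sum_{j=1}^{\lfloor n/2\rfloor}(n-j)\ \le\ \frac{3n^2}{8}-\frac n4 .$$
Hence $C$ costs at most $f(n)$ steps. The set $X\cap C$ is never empty, so it ends with exactly one state.

To add up the costs, note that $f(x+y)=f(x)+f(y)+\tfrac74xy$. The second phase thus costs at most $f(N-u)$. Since $N-u\ge1$,
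$$f(N)-f(N-u)\ \ge\ f(u)+\tfrac74u\ =\ \tfrac78u^2+u\ \ge\ \frac{u(u+1)}2 ,$$
which covers the first phase.

The construction uses only shortest-path computations and simulation of plans. For Lemma 2, we follow $q$ and stop as soon as two tokens are close enough. ∎

Our main result on case bases follows.

**Corollary 1.** *Let $S$ be a state space with $N$ states.*

1. *A complete goal $G$ has a universal case for $S$ if and only if $S$ contains no dead end for $G$. If it has one, it has one of length less than $N^2$.*
2. *Let $G$ be any goal for which $S$ contains no dead end, and let $S$ have $k$ attractors. Then there are $k$ plans of length less than $N^2$ such that every $(I,G)$ with $I\in S$ is solved by one of them.*

*Proof.* For (2), take $c_0$ from Theorem 1. For each of the $k$ states $s\in S[c_0]$, let $p_s$ be a shortest solution of $(s,G)$. The plans $c_0p_s$ have the required property, and their length is at most $f(N)+N-1<N^2$.

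For (1), a universal case clearly excludes dead ends. Conversely, if there are no dead ends and $G$ is complete, then every attractor contains the state $G$. Hence $k=1$, and (2) applies. ∎

In a strongly connected space we have $k=1$, so every reachable goal has a universal case, whether it is complete or not. We also obtain a statement about automata.

**Corollary 2.** *The automaton of a state space with $N$ states is synchronizing if and only if the space has a single attractor. If it is synchronizing and $N\ge10$, it has a reset word of length at most $(N-1)^2$.*

*Proof.* States in different attractors cannot be merged. If there is a single attractor, Theorem 1 gives a reset word of length at most $f(N)$. The inequality $f(N)\le(N-1)^2$ is equivalent to $N^2-10N+8\ge0$, which holds for $N\ge10$. ∎

**Serving all goals.** Since one sequence handles all initial states, one might hope that a sufficiently long sequence also handles all goals, with a few glue steps selecting the goal. The following theorem rules this out. Its lower bounds place no limit on the length of the stored plans.

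**Theorem 2.** *Let $0\le m<N$ and $\mu=m+1$. Over all strongly connected state spaces with at most $N$ states, the worst-case number of cases needed to serve all initial states with $m$ glue steps is as follows.*

1. *For one complete goal in the space, it is $\Theta(N/\mu)$ under CaseMod and $1$ under PlanMod.*
2. *For all complete goals in the space, it is $\Theta(N^2/\mu^2)$ under CaseMod and $\Theta(N/\mu)$ under PlanMod.*

*Proof.* We begin with the upper bounds. For $k\ge0$, take a breadth-first search tree of the space and divide the states into classes by their depth modulo $k+1$. Let $Z_k$ consist of the root and a smallest class. Then $|Z_k|\le N/(k+1)+1$, and every state can be reached from $Z_k$ in at most $k$ steps. Reversing the edges gives a set $Y_k$, with the same size bound, that can be reached from every state in at most $k$ steps.

Under PlanMod, Corollary 1 handles one goal. For all goals, we store a universal case for each state of $Z_m$ and append the glue at the end. Under CaseMod with one goal, we store a plan from each state of $Y_m$ to the goal. For all goals, we store a plan for each pair in $Y_{\lfloor m/2\rfloor}\times Z_{\lfloor m/2\rfloor}$.

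For the CaseMod lower bounds, take one variable $v$ with values $0,\dots,N-1$, and for each value $i$ the action $(\{v\mapsto i\}\Rightarrow\{v\mapsto i+1\bmod N\})$. For a case $(J,c)$, at most $\mu$ states can reach $J$ in $m$ steps, and at most $\mu$ states can be reached from $J[c]$ in $m$ steps. So at least $N/\mu$ cases are needed for one goal, and at least $N^2/\mu^2$ for all goals.

It remains to prove the PlanMod lower bound for all goals. We may assume $N\ge5$. Let $L=\lfloor(N-1)/2\rfloor$, and take Boolean variables $t_0,\dots,t_{L-1},v$ with the actions
$$
\begin{aligned}
\mathrm{reset}&=(\emptyset\Rightarrow\{t_0\mapsto1,\ v\mapsto0\}\cup\{t_j\mapsto0:j\ne0\}),\\
\mathrm{arm}_i&=(\emptyset\Rightarrow\{v\mapsto1\}\cup\{t_j\mapsto0:j\ne i\}) &&(0\le i<L),\\
\mathrm{move}_i&=(\{t_i\mapsto1,\ v\mapsto1\}\Rightarrow\{t_i\mapsto0,\ t_{i+1}\mapsto1,\ v\mapsto0\}) &&(0\le i<L-1).
\end{aligned}
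$$
Write $(i,\beta)$ for the state in which $v=\beta$ and $t_i$ is the only true $t$-variable. Write $\bot$ for the state in which $v=1$ and all $t$-variables are false. These $2L+1$ states form a strongly connected state space. The action $\mathrm{arm}_j$ sends every state other than $(j,0)$ and $(j,1)$ to $\bot$, and only reset leaves $\bot$.

Fix a case $c$. Suppose that inserting at most $m$ steps into $c$ gives a plan $p$ from $(0,0)$ to $(i,0)$. Let $p'$ be the part of $p$ after its last reset, or all of $p$ if there is no reset. The run of $p'$ starts in $(0,0)$, avoids $\bot$, and executes exactly $i$ moves. An arm step occurs before the first executed move and between any two executed moves.

If all arm steps of $p'$ are glue, then $i\le m$. Otherwise $p'$ contains the last arm step of $c$. Call it $\mathrm{arm}_j$, and note that $j$ depends only on $c$. The state directly after this step is $(j,1)$. All later arm steps are glue, so between $1$ and $m+1$ further moves are executed. Hence $j+1\le i\le j+\mu$.

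Thus $c$ serves at most $2\mu$ of the $L$ goals $(i,0)$ from the initial state $(0,0)$. At least $L/(2\mu)$ cases are needed. ∎

**Dead ends, partial goals and short cases.** We now show that neither hypothesis of Corollary 1(1) can be dropped, and that short individual plans do not guarantee a short universal case. Let
$$B(n,m)=\sum_{i\le m}\binom ni .$$
The ratio $2^n/B(n,m)$ is exponential in $n$ whenever $m\le\varepsilon n$ for a fixed $\varepsilon<1/2$.

**Proposition 1.** *For each $n\ge1$ and each item below, there are a domain with $O(n)$ variables and actions, a goal, and $2^n$ initial states with solutions of length $O(n)$, such that the item holds under PlanMod for every number $m$ of glue steps.*

1. *The goal is complete, but serving these initial states takes at least $2^n/B(n,m)$ cases.*
2. *No state is a dead end and the goal mentions one variable, but serving these initial states takes at least $2^n/B(n,m)$ cases.*
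3. *No state is a dead end and the goal is complete, but any single case that serves these initial states has length at least $2^n/B(n,m)-1$.*

*Proof.* For (1), take variables $z_j\in\{0,1,\star\}$ and $h_j\in\{\bot,0,1,\star\}$ for $1\le j\le n$. For each $j$ and each $\beta\in\{0,1\}$, take the actions
$$
\begin{aligned}
\mathrm{choose}_{j,\beta}&=(\{h_j\mapsto\bot\}\Rightarrow\{h_j\mapsto\beta\}),\\
\mathrm{finish}_{j,\beta}&=(\{z_j\mapsto\beta,\ h_j\mapsto\beta\}\Rightarrow\{z_j\mapsto\star,\ h_j\mapsto\star\}).
\end{aligned}
$$
The goal assigns $\star$ to every variable. In the initial states, $z\in\{0,1\}^n$ is arbitrary and every $h_j$ is $\bot$. In any solution, the first choose step with index $j$ must have $\beta=z_j$. Define $y\in\{0,1\}^n$ by the first choose steps of a case $c$, with $y_j=0$ if $c$ has no such step with index $j$. If $c$ serves $z$, then $z$ and $y$ differ in at most $m$ positions. So $c$ serves at most $B(n,m)$ initial states.

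For (2), we use a *lock* with Boolean variables $z_j,h_j,e_j$ for $1\le j\le n$, and one further Boolean variable $o$. We write $e\mapsto\beta$ for the assignment of $\beta$ to every $e_j$. The actions are
$$
\begin{aligned}
\mathrm{dial}_{j,\beta}&=(\emptyset\Rightarrow\{h_j\mapsto\beta,\ e\mapsto0,\ o\mapsto0\}),\\
\mathrm{compare}_{j,\beta}&=(\{z_j\mapsto\beta,\ h_j\mapsto\beta\}\Rightarrow\{e_j\mapsto1\}),\\
\mathrm{open}&=(\{e\mapsto1\}\Rightarrow\{o\mapsto1\}).
\end{aligned}
$$
The goal is $\{o\mapsto1\}$. Every state reaches it in $2n+1$ steps by dialing $z$, comparing and opening. In the initial states, $z$ is arbitrary and all other variables are $0$.

After a plan $p$, the vector $h$ has a value $H(p)$ that depends only on the dial steps of $p$. If $o=1$ at that point, then all $e_j$ were set since the last dial step, or since the start if there was none. Hence $H(p)=z$. If $p$ arises from $c$ by at most $m$ insertions, then $H(p)$ and $H(c)$ differ in at most $m$ positions. Again $c$ serves at most $B(n,m)$ initial states.

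For (3), add to the lock an action with precondition $\{o\mapsto1\}$ that sets every variable to $0$, and let the goal be the all-zero state. Every state reaches the goal in $2n+2$ steps. A solution for $z\ne0$ must execute the new action. Until it first does so, its run is a run of the lock, so some prefix $p'$ of the solution has $H(p')=z$.

Consequently, every $z$ served by $c$ differs in at most $m$ positions from $H(c')$ for some prefix $c'$ of $c$. For $z=0$, the empty prefix has this property. It follows that $(|c|+1)B(n,m)\ge2^n$. ∎

The lock has exactly $2^n$ attractors, one for each $z$. So item (2) with $m=0$ also shows that the number $k$ in Corollary 1(2) cannot be lowered in general.

**Deciding whether one case suffices.** Finally, we consider the following problem.

> **UniversalCase**
>
> *Instance:* a domain $(V,A)$ and a goal $G$.
>
> *Question:* Is there a plan that solves $(I,G)$ for every state $I$?

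For complete goals, Corollary 1 replaces a search over sets of states by a test of individual states. For partial goals no such reduction in complexity is possible.

**Theorem 3.** *UniversalCase is PSPACE-complete for complete goals. It is EXPSPACE-complete in general, even if the goal mentions one variable and no state is a dead end.*

*Proof.* For a complete goal, Corollary 1 lets us test the states one at a time for being dead ends. This takes polynomial space.

For PSPACE-hardness, we reduce from plan existence (Bylander 1994). Given an instance $(V,I,G,A)$, choose a state $G^*$ that agrees with $G$, and add the actions $(\emptyset\Rightarrow I)$ and $(G\Rightarrow G^*)$. If the instance is solvable, then every state can now reach $G^*$. Conversely, if $I$ can reach $G^*$, then a shortest solution of $(I,G)$ in the new domain uses neither new action. By Corollary 1, $G^*$ has a universal case exactly when the instance is solvable.

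For arbitrary goals, we can guess a plan step by step while storing the set of possible current states. By Savitch's theorem, the problem is in EXPSPACE.

For hardness, we use the following standard EXPSPACE-complete problem. We are given a one-tape Turing machine $M$ with tape alphabet $\Gamma$ and a non-accepting initial state, and a number $n\ge1$ in unary. The machine starts on cell $0$ of a blank tape, and every transition moves the head left or right. The question is whether $M$ has an accepting computation whose transitions are all performed on cells $0,\dots,2^n-1$.

We extend the lock of Proposition 1(2) and keep the goal $\{o\mapsto1\}$. We read $h$ as the head position and $z$ as the address of a watched cell, both in binary with the least significant bit first. We add

- a variable $u$, whose value is a transition of $M$ or the symbol idle;
- a Boolean variable $b$;
- two variables $y_0,y_1$ with values in $\Gamma\cup\{\bot\}$.

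The variables $y_{1-b}$ and $y_b$ are meant to hold the content of cell $z$ before and after the transition $u$. Every dial action now also sets $u$ to idle, and open also requires $u$ to be idle. We add the following actions, for all $\alpha,\beta\in\{0,1\}$, $\gamma\in\Gamma$ and $1\le j\le n$.

- **Start.** For each transition $\tau$ that leaves the initial state of $M$:
$$\emptyset\Rightarrow\{u\mapsto\tau,\ h\mapsto0,\ b\mapsto1,\ y_0\mapsto\text{blank},\ y_1\mapsto\bot,\ e\mapsto0,\ o\mapsto0\}.$$
- **Next.** For transitions $\tau,\tau'$ such that $\tau'$ leaves the state that $\tau$ enters:
$$\{u\mapsto\tau,\ b\mapsto\beta\}\cup P\ \Rightarrow\ \{u\mapsto\tau',\ b\mapsto1-\beta,\ y_{1-\beta}\mapsto\bot,\ e\mapsto0,\ o\mapsto0\}\cup P'.$$
If $\tau$ moves right, then $P$ assigns $(1,\dots,1,0)$ to $(h_1,\dots,h_j)$ and $P'$ assigns $(0,\dots,0,1)$. If $\tau$ moves left, the two assignments are exchanged.
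- **Copy.**
$$\{b\mapsto\beta,\ z_j\mapsto\alpha,\ h_j\mapsto1-\alpha,\ y_{1-\beta}\mapsto\gamma\}\Rightarrow\{y_\beta\mapsto\gamma\}.$$
- **Write.** For each transition $\tau$ that reads $\sigma$ and writes $\sigma'$:
$$\{u\mapsto\tau,\ b\mapsto\beta,\ e\mapsto1,\ y_{1-\beta}\mapsto\sigma\}\Rightarrow\{y_\beta\mapsto\sigma'\}.$$
- **Accept.** For each transition $\tau$ that enters an accepting state:
$$\{u\mapsto\tau,\ b\mapsto\beta,\ y_\beta\mapsto\gamma\}\Rightarrow\{o\mapsto1\}.$$

The domain can be built in polynomial time. It has no dead ends, since every state can still dial its own $z$, compare and open.

Suppose that $M$ has an accepting computation $\tau_1,\dots,\tau_k$. Let $w$ list all compare actions, followed by all copy and write actions. Our plan begins with the start action for $\tau_1$, followed by $w$. For each later transition, it continues with the appropriate next action, followed by $w$. It ends with all accept actions. The start action fixes every variable except $z$. By induction, after the $i$th copy of $w$, the variable $y_b$ holds the content of cell $z$ after $i$ transitions. So the plan reaches the goal from every state.

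Conversely, let $c$ be a universal case. Consider its $2^n$ runs from the states in which $z$ is arbitrary, $u$ is idle, $y_0=y_1=\bot$, and all other variables are $0$. Call the dial, start and next actions *global*. Only global actions change $u$, $h$ or $b$, and their preconditions mention no other variables. Hence $u$, $h$ and $b$ agree in all runs, and each global step is executed in all runs or in none.

Every executed global step clears $e$ and $o$, so each run must set $o$ after all of them. If $u$ were idle at the end, only open could do this, and only in the run with $z=h$. Since there are at least two runs, $u$ is not idle at the end.

Only start actions change $u$ from idle. So $c$ has a last start step, and no dial step follows it. This start step and the next steps executed after it define transitions $\tau_1,\dots,\tau_k$. Their control states match, and $h$ tracks their head positions within $0,\dots,2^n-1$. It remains to check the symbols that they read.

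Say that a value $\gamma\in\Gamma$ is *correct at time $i$* for $z$ if both of the following hold.

- Each of $\tau_1,\dots,\tau_i$ that is performed on cell $z$ reads the symbol last written there, or blank if there is none.
- The symbol $\gamma$ is the content of cell $z$ after these transitions.

In the run for $z$, the following invariant holds while $\tau_i$ is the current transition: $y_{1-b}$ is either $\bot$ or correct at time $i-1$, and $y_b$ is either $\bot$ or correct at time $i$. The start step establishes it. A next step preserves it by exchanging the roles of the two variables and clearing the new $y_b$. A copy step preserves it because it requires $h\ne z$. A write step preserves it because it can be executed only if $h=z$ and $\tau_i$ reads $y_{1-b}$.

Every run executes an accept step while $\tau_k$ is current. Thus $\tau_k$ enters an accepting state, and for every $z$ some value is correct at time $k$. All symbols are therefore read correctly, and $\tau_1,\dots,\tau_k$ is an accepting computation of $M$. ∎

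## 5 Conclusion

We asked how many cases a planner must store when inapplicable actions are skipped, and found that initial states and goals behave very differently. For a complete goal without dead ends, one case of subquadratic or quadratic length in the number of states serves every initial state. For varying goals, even in a strongly connected space, $m$ glue steps save only a factor of order $m+1$ in the worst case, however long the stored plans are.

We do not know whether the quadratic bound of Corollary 1 is tight. A directed cycle gives only the lower bound $N-1$. It would also be useful to find restrictions on the actions under which universal cases have length polynomial in the size of the domain. By Proposition 1(3), the existence of short individual plans is not enough.
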